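# On the VC Dimension of Individual Nonoverlapping Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The class of all nonoverlapping threshold networks on $n$ inputs has Vapnik-Chervonenkis dimension $\Theta(n\log n)$. We ask how this dimension depends on the shape of the network, and we determine it, up to absolute constant factors, for every tree whose gates have at least two predecessors. For a binary tree on real inputs it is $\Theta(n+\log L)$, where $L$ is the number of orders in which the gates can be evaluated. Larger fan-ins add an entropy term. The same formula holds for binary inputs when the assignment of variables to leaves has to be learned. For binary inputs with a known assignment we obtain a different formula, which rests on a volume bound for lattice polytopes. It gives, for example, $\Theta(n\log\log n)$ for a cascade of gates of fan-in $\log n$. Finally, we show that linear gates, which add nothing to the whole class, can raise the dimension of a single tree from $\Theta(n)$ to $\Theta(n\log n)$.

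**Keywords:** Neural networks, read-once formulas, threshold gates, Vapnik-Chervonenkis dimension, linear extensions, 0/1-polytopes

## 1 Introduction

The number of examples needed to learn a class of Vapnik-Chervonenkis (VC) dimension $V$, with error $\varepsilon$ and confidence $1-\delta$, is $\Theta((V+\log(1/\delta))/\varepsilon)$ (Hanneke, 2016). For a neural network one would like to read $V$ off the underlying graph. In this article we show how to do so for nonoverlapping threshold networks, whose graph is a tree.

Taken together, these networks have VC dimension $O(n\log n)$ on $n$ inputs (Hancock et al., 1994), and this is tight (Schmitt, 1999). Schmitt points out that his lower bound concerns the whole class. Indeed, his construction stores a dichotomy in the choice of the tree and keeps all weights equal to 1. For a single tree, counting dichotomies gate by gate as in (Baum and Haussler, 1989) gives the upper bound $O(C(T))$, where

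$$C(T)=\sum_v d_v\log(2n/d_v)$$

and $d_v$ is the fan-in of gate $v$. A similar entropy bound for products of VC classes appears in (van der Vaart and Wellner, 2009).

Superlinear lower bounds are known for particular shallow architectures (Sakurai, 1993; Maass, 1994). Closest to our work are the bounds for $k$-fold unions (Eisenstat and Angluin, 2007), for unions of halfspaces (Csikós et al., 2019), and for boxes on a torus (Gillibert et al., 2022). The second of these settles trees of depth two on real inputs whose hidden gates have a common fan-in of at least 4. A formula for all fully connected layered networks was found by (Baldi and Vershynin, 2019), but it describes the logarithm of the number of Boolean functions computed. Work on the storage capacity of treelike networks concerns random inputs (Zavatone-Veth and Pehlevan, 2021; Stojnic, 2023). To our knowledge, the VC dimension of an arbitrary given tree has not been determined before.

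We find that $C(T)$ can be too large by a factor of order $\log n$, and that the fan-ins alone do not determine the answer. Section 2 defines two explicit quantities $\Phi(T)$ and $\Psi(T)$. In Sections 3 and 4 we prove that the VC dimension on real inputs is $\Theta(\Phi(T))$. We obtain the same order for binary inputs with unknown wiring, which refines Schmitt's theorem shape by shape. In Sections 5 and 6 we prove that the VC dimension on binary inputs with known wiring is $\Theta(\Psi(T))$. Section 7 shows that $C(T)$ becomes the correct order on real inputs once linear gates are admitted.

## 2 Basic Definitions

An *architecture* $T$ is a rooted tree with $n\ge2$ leaves, the *input nodes*. The other nodes are *gates*, and we require each gate to have at least two predecessors. Thus there are fewer than $n$ gates, and their fan-ins sum to less than $2n$. A *threshold gate* outputs 1 if the weighted sum of its predecessors reaches its threshold, and 0 otherwise. We picture the output gate at the top. A *cascade* is an architecture whose gates lie on one path.

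The VC dimension of a class is the largest size of a set on which it induces all dichotomies. Let $V_R(T)$ and $V_B(T)$ be the VC dimensions of the functions that $T$ computes on $\mathbb R^n$ and on $\{0,1\}^n$ as weights and thresholds vary. Let $V_W(T)$ be the VC dimension on $\{0,1\}^n$ when the *wiring*, the bijection between variables and input nodes, varies too.

Logarithms are binary, $\log^+x=\max\{0,\log x\}$, and $[P]$ is the truth value of $P$. All implied constants are absolute. We use three standard facts.

* **(F1)** A gate of fan-in $d$ induces at most $(eN/(d+1))^{d+1}$ dichotomies on at most $N$ vectors, where $N\ge d+1$ (Cover, 1965).
* **(F2)** All three dimensions are at least $n$, since the unit vectors are shattered. So a lower bound $\Omega(X)-O(n)$ implies $\Omega(n+X)$.
* **(F3)** Let $X\ge n$. If the dichotomies induced on any $m\ge2n$ points can be described with $O(n\log(m/n)+X)$ bits, then the VC dimension is $O(X)$.

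**The quantity $\Phi$.** Let $r_v$ be the number of input nodes among the predecessors of $v$. A gate is *fat* if $r_v\ge2$, and *thin* if $d_v=2$ and $r_v=1$. Let $L(T)$ be the number of orderings of the gates in which each gate comes after all gates below it. Define

$$R(T)=\sum_{v\text{ fat}}r_v\log(n/r_v),\qquad \Phi(T)=n+\log L(T)+R(T).$$

The *height* $h(v)$ is the largest number of gates on a downward path starting at $v$. Gates of height 1 are *bottom gates*. Put $H(T)=\sum_v\log(n/h(v))$. We also cut each maximal run of consecutive thin gates into *thin pairs* of adjacent gates, leaving at most one gate over.

**Lemma 1** *We have $\log L\le H\le2\log L+O(n)$. If there are $f$ fat gates, then $f\log n\le R+n$, and at most $4f$ gates lie outside the thin pairs.*

**Proof.** By the hook length formula (Knuth, 1973, Section 5.1.4), $L=G!/\prod_vG_v$, where $G$ counts all gates and $G_v\ge h(v)$ counts those in the subtree of $v$. Hence $\log L\le H$.

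For all nonnegative integers $a_1,\dots,a_n$,

$$\sum_i a_i\log(n/i)\le2\sum_i a_i\log a_i+O(n).\tag{1}$$

This holds term by term where $a_i\ge\sqrt{n/i}$, and the other terms total at most $\sum_i\sqrt{n/i}\,\log(n/i)=O(n)$. If $a_i$ is the number of gates of height $i$, then $L\ge\prod_i a_i!$. So (1) gives $H\le2\log L+O(n)$.

The bound on $f\log n$ follows from $\log n\le r\log(n/r)+r$. A gate that is neither fat nor thin has at least two gates as predecessors. There are fewer such gates than bottom gates, and bottom gates are fat. Thus at most $2f$ gates are not thin. Each run of thin gates lies directly above a different one of these. □

**The quantity $\Psi$.** Link each gate to a predecessor with the largest number of input nodes in its subtree. This splits $T$ into *heavy paths* (Sleator and Tarjan, 1983). We ignore paths without gates. A path is *attached* to $w$ if its top is a predecessor of $w$. Order the gates by fan-in, breaking ties in a fixed way, so that every nonempty set of gates has a widest member.

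The *champion* of a heavy path is the widest gate in the subtree of its top. The *candidates* at a gate $w$ are $w$ itself and the champions of the paths attached to $w$. The widest candidate is the *delegate* of $w$. Note that the champion of a path is the widest of the delegates of its gates. We form *teams* as follows.

* A candidate at $w$ that is not the delegate of $w$ forms a team by itself. We call it *isolated*.
* The delegates of the gates on a heavy path form a team, with the champion left out unless the path contains the output gate.

Every gate belongs to exactly one team. Let $s_v$ be the sum of the fan-ins in the team of $v$, and define

$$\Psi(T)=n+\sum_v d_v\min\Big\{d_v,\ \log\frac{2n}{d_v},\ \log\frac{2n\,d_v}{s_v}\Big\}.$$

In a cascade all gates form one team. In a tree of depth two, all but at most two gates are isolated.

## 3 Lower Bounds for Real Inputs and for Unknown Wiring

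All our lower bounds store numbers in the network and test many of them at once. A *register system* for a class $\mathcal F$ consists of at most $n$ *registers* $\rho$, each with a size $\sigma_\rho$, and a family of *compatible* sets of registers that is closed under taking subsets. For each assignment $c$ of values $c_\rho\in\{1,\dots,\sigma_\rho\}$ there is a function $f_c\in\mathcal F$. For each compatible $I$ and each value $a\le\min_{\rho\in I}\sigma_\rho$ there is an input $x(I,a)$, independent of $c$, such that

$$f_c(x(I,a))=[\,c_\rho=a\text{ for some }\rho\in I\,].$$

We measure such a system by a random compatible set, as is done in the theory of graph entropy. That theory was connected with linear extensions by (Kahn and Kim, 1995).

**Lemma 2** *Suppose some random compatible set contains each register $\rho$ with probability at least $\pi_\rho$. Then*

$$\mathrm{VCdim}(\mathcal F)\ge\frac18\sum_\rho\min\{\log\sigma_\rho,\ \log^+(n\pi_\rho)\}-3n.$$

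**Proof.** Let $b\ge1$ and $K=2^{3b+1}$. A *block* is a compatible set of $K$ registers of size at least $K$. We first show that a block stores $bK/2$ bits. The argument is the collision count behind the leftover hash lemma (Impagliazzo et al., 1989).

Identify both the block and the values $1,\dots,K$ with the field of $K$ elements. Fix a surjective $\mathbb F_2$-linear map $p$ from this field to $\{0,1\}^b$, and a set $A$ of $K/2$ nonzero elements. Let strings $z_a\in\{0,1\}^b$, $a\in A$, be given. Each set $N(a)=\{\rho:p(\rho a)=z_a\}$ has $2^{2b+1}$ elements. We claim that these sets have distinct representatives.

If not, Hall's theorem gives $J\subseteq A$ with $|\bigcup_{a\in J}N(a)|<|J|$. Then $|J|>2^{2b+1}$, and the complement $U$ of the union has more than $K/2$ elements. Let $\kappa(a)$ be the probability that $p(\rho a)=p(\rho'a)$ for independent uniform $\rho,\rho'\in U$. We always have $\kappa(a)\ge2^{-b}$, and the mean of $\kappa$ over the field is at most $2^{-b}+1/|U|$. For $a\in J$ the string $z_a$ is missed on $U$, so $\kappa(a)\ge1/(2^b-1)\ge2^{-b}+2^{-2b}$. Hence $|J|\,2^{-2b}\le K/|U|<2$, a contradiction.

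Give the representative of $N(a)$ the value $a$, and extend this to a bijection between registers and values. Let $I_{a,j}$ consist of those $\rho$ for which bit $j$ of $p(\rho a)$ is 1. The output on $x(I_{a,j},a)$ is then bit $j$ of $z_a$. So these $bK/2$ inputs are shattered. Disjoint blocks work independently of each other.

Now let $b_\rho=\lfloor\frac14\min\{\log\sigma_\rho,\log^+(n\pi_\rho)\}\rfloor$. For each $b\ge1$, remove blocks from the registers with $b_\rho=b$ as long as possible. Every compatible set contains fewer than $K$ of those that remain, and each of them has $\pi_\rho\ge2^{4b}/n$. So at most $2n2^{-b}$ remain. The blocks therefore shatter at least $\frac12\sum_\rho b_\rho-n\sum_b b2^{-b}$ inputs, which gives the bound. □

The proof uses only assignments that are bijective on each block, and only sets $I$ that lie within one block. This allows us to store the values in the wiring.

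**Theorem 3** *For every architecture $T$, both $V_R(T)$ and $V_W(T)$ are $\Omega(\Phi(T))$.*

**Proof.** We use two register systems.

*Fat gates.* Form $\lfloor r_v/2\rfloor$ disjoint pairs from the input nodes of each fat gate $v$. Each pair is a register of size $n$. A set is compatible if it contains at most one register of each gate. All thresholds and all weights between gates are 1. Unpaired input nodes have weight 0.

For real inputs, fix distinct unit vectors $u_1,\dots,u_n$ in the positive quadrant of the plane, and give pair $\rho$ the weights $u_{c_\rho}$. The input $x(I,a)$ is $u_a$ on the pairs in $I$ and 0 elsewhere. A pair in $I$ contributes 1 if $c_\rho=a$, and a number in $[0,1)$ otherwise.

For unknown wiring, give each pair the weights $(\frac12,\frac12)$. Its first node reads a fixed variable. Each block has $K$ further variables, and the second node of $\rho$ reads the one with number $c_\rho$. The input $x(I,a)$ sets to 1 only the fixed variables of $I$ and variable number $a$ of the block. This adapts the construction of (Schmitt, 1999).

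In both cases, choosing one register uniformly at each fat gate gives $\pi_\rho\ge1/r_v$. Lemma 2 and (F2) yield the bound $\Omega(n+R)$.

*Thin pairs.* Each thin pair is a register of size $n$, and its height is that of its upper gate. A set is compatible if its members have equal height. All gates outside the pairs compute disjunctions. In $x(I,a)$ we choose, below each $\rho\in I$, one input node of a bottom gate and set it to 1. All other input nodes of disjunctions are 0. The path from the chosen node to the output meets no register of the same height as $\rho$ except $\rho$ itself.

For real inputs, the two gates of $\rho$ compute $y\wedge[x\ge c_\rho]$ and $y\wedge[x\ge-c_\rho]$. Here $y$ is the preceding gate and $x\in[-n,n]$ is the input node. Their input nodes receive $(a,-a)$ if $\rho\in I$, and $(n,n)$ otherwise.

For unknown wiring, both gates compute $y\wedge x$. Each block has $K$ variables, and the lower gate of $\rho$ reads the one with number $c_\rho$. In the block containing $I$, only number $a$ of these is set to 1. All other variables read by thin pairs are set to 1.

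In both cases the signal starting below $\rho$ reaches the output if and only if $c_\rho=a$. Let $a_i$ be the number of registers of height $i$. Choose a register uniformly and take all registers of its height. This gives $\pi_\rho\ge a_i/n$ at height $i$. Lemma 2, (F2) and (1) yield the bound $\Omega(n+\sum_i a_i\log(n/i))$.

By Lemma 1, $\log L\le H\le2\sum_i a_i\log(n/i)+4R+O(n)$. So the larger of the two bounds is $\Omega(\Phi)$. □

## 4 Upper Bounds for Real Inputs and for Unknown Wiring

Gate-by-gate counting charges every gate for its behavior on the whole sample. Along a path, however, each point is settled only once.

**Theorem 4** *For every architecture $T$, both $V_R(T)$ and $V_W(T)$ are $O(\Phi(T))$.*

**Proof.** Link each gate of height above 1 to a predecessor of greatest height. This partitions the gates into paths, and a path with $\ell$ gates has the heights $1,\dots,\ell$. Hence the lengths of the paths satisfy

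$$\sum\ell\log(n/\ell)\le H.\tag{2}$$

Let $v$ be a gate that is not thin, and put $g_v=d_v-r_v$. Either $v$ is fat and $d_v\le2r_v$, or $g_v\ge2$ and $d_v\le4(g_v-1)$. The sum of $g_v-1$ over the gates with $g_v\ge2$ is less than the number of bottom gates, and each bottom gate contributes $\log n$ to $H$. Thus

$$\sum_{v\text{ not thin}}d_v\log(n/d_v)\le2R+4H.\tag{3}$$

Fix $m\ge2n$ points of $\mathbb R^n$. We describe the outputs of the top gate of each path, treating a path after all paths that feed it. For each gate on the path that is not thin, record its output on every point, for both values of its predecessor on the path if it has one. Its other arguments are already known, so by (F1) this takes $O(d_v\log(m/d_v))$ bits.

Now descend the path. Call a point *open* if the output of the top gate still depends on the output of the current gate. For a closed point we will know the top output. For an open point we will know whether it equals the current output or its negation. At gates that are not thin, the records suffice to update this information.

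At a thin gate $[wx+w'y\ge t]$, record the signs of $w$ and $w'$. Sort the open points by $x$, in the direction given by the sign of $w$. The points on which the gate is 0 regardless of $y$ form an initial segment, and those on which it is 1 regardless of $y$ form a final segment. On the rest it computes $y$ or $1-y$, according to the sign of $w'$. So it suffices to record the lengths of the two segments.

These lengths sum to at most $m$ along the path, and all points are closed after the bottom gate. The thin gates of the path therefore admit at most $4^\ell\binom{m+2\ell}{2\ell}$ records, which takes $O(\ell\log(m/\ell))$ bits. By (2), (3) and Lemma 1, the whole description has $O(n\log(m/n)+\Phi)$ bits. Now (F3) gives the bound for $V_R$.

For binary inputs with unknown wiring, first record for each variable the gate that reads it or, if that gate is thin, only its path. For classes of sizes $c$, this takes at most $\sum c\log(n/c)$ bits. Since $x\log(en/x)$ increases on $[0,n]$, this is $O(\Phi)$ by (2) and (3).

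Record the gates that are not thin as before. If $\beta_0,\beta_1$ are the two bits recorded for a point, such a gate computes $\beta_0\vee(\beta_1\wedge y)$ or $\beta_1\vee(\beta_0\wedge\neg y)$, according to the sign of the weight of $y$. Boolean threshold functions are closed under negation and under conjunction and disjunction with a literal. So, whatever the order of the variables along the path, its top gate computes a threshold function of at most $2\ell$ known bits. By (F1) its outputs again take $O(\ell\log(m/\ell))$ bits. □

**Corollary 5** *For every architecture, $V_R(T)$ and $V_W(T)$ are $\Theta(\Phi(T))$. If all fan-ins equal 2, they are $\Theta(n+\log L(T))$.*

The second statement holds because the fat gates are then the bottom gates, so that $R\le2H$.

## 5 A Lower Bound for Binary Inputs

With binary inputs and known wiring, gates far from the input nodes may have to store information as well. Their predecessors must then serve at some times as inputs and at other times as carriers of signals from below. We first isolate this difficulty in a lemma.

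Call a gate *wide* if $d_v\ge2^{35}$, and *narrow* otherwise. A wide gate will behave as if it had an additional predecessor, its *core*. This is a threshold gate with $k_v=\lfloor d_v/8\rfloor-2$ private binary inputs. The *items* of a gate are its predecessors and, if it is wide, its core.

A *refinement* of $T$ is obtained by replacing each gate $w$ by a binary tree $B_w$ whose leaves are the items of $w$. The leaves of the refinement are the input nodes and the cores. For a node $z$, let $N_z$ be the sum of $d_v$ over the gates $v$ whose core is at or below $z$.

A *core system* is a set of registers together with, for each assignment $c$, a threshold function for each core. The registers are of two kinds.

* A *single* register uses one core. For each value $a$, some private input makes this core output $[c_\rho=a]$.
* A *double* register uses two cores. For each value $a$, some private inputs make them output $[c_\rho\ge a]$ and $[c_\rho\le a]$.

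The private inputs must not depend on $c$, and the core of $v$ may be used by at most $d_v/8$ registers. The *location* $z(\rho)$ is the lowest common ancestor of the cores used by $\rho$. For a single register it is the core itself.

**Lemma 6** *For every refinement and every core system,*

$$V_B(T)=\Omega\Big(n+\sum_\rho\min\{\log\sigma_\rho,\ \log(2n/N_{z(\rho)})\}\Big).$$

**Proof.** Let $q_z$ be the number of registers located at $z$, let $M_z$ be the number located at or below $z$, and let $M$ be their total number. Then $M_z\le N_z/2$ and $M\le n$.

*The network.* Label each inner node of the refinement AND or OR, independently and uniformly. A narrow gate $w$ gets weights 1 and a threshold that exceeds by 1 the number of inner nodes of $B_w$ labelled AND.

At a wide gate $w$ of fan-in $d$, call the $\lfloor d/8\rfloor$ predecessors with the largest $M_z$ *major*. Choose uniformly a set $A_w$ of $\lfloor d/8\rfloor$ other predecessors. Two members $y',y''$ of $A_w$ are *controls*, and the rest supply the private inputs. Write the function of the core as $[\lambda\ge0]$, where $\lambda$ is affine and scaled so that $|\lambda|<1/4$ on the cube. The gate fires if and only if

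$$Y+(y'+y'')/4+\lambda\ge\lfloor d/2\rfloor,$$

where $Y$ is the sum of all its predecessors. If some control is 1, this says $Y\ge\lfloor d/2\rfloor$. If both are 0, it says $Y+[\lambda\ge0]\ge\lfloor d/2\rfloor+1$.

Any node of $T$ can be forced to 0 or 1, regardless of $c$, by giving that value to all input nodes in its subtree.

*Compatible sets.* Given a set $I$ of registers, call a node of the refinement *live* if it is at or above a core used by $I$. Call $I$ compatible if the following conditions hold.

1. Every double register of $I$ is located at an AND node.
2. Any two registers of $I$ have incomparable locations, whose lowest common ancestor is an OR node.
3. A wide gate $w$ has at most $d_w/4$ live predecessors and at most one live control. If its core is live, no member of $A_w$ is live.

Let $I$ be compatible, and let $t_w$ be the number of its double registers located at inner nodes of $B_w$. We force the predecessors that are not live so that each live gate $w$ fires if and only if its live items sum to at least $1+t_w$.

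Suppose $w$ is narrow. The number of inner nodes of $B_w$ that do not have two live children equals the number of items that are not live. By condition 2, all AND nodes other than the $t_w$ locations are among these nodes. So there are enough predecessors to force one to 1 for each such AND node. We force the others to 0.

Suppose $w$ is wide. If its core is live, force both controls to 0 and supply the private input for the value $a$. Otherwise force a control that is not live to 1, and the other members of $A_w$ that are not live to 0. At least $5d_w/8$ predecessors are neither live nor in $A_w$. Since $t_w\le d_w/8+1$, the number of them that must be 1 lies between 0 and $d_w/2$. So the required threshold can be produced.

A gate on the way from a core to the location of its double register has one live item, which it copies. The two bits of a double register sum to $1+[c_\rho=a]$. By induction, every other live item is the disjunction of the tests $[c_\rho=a]$ located at or below it. Thus we have a register system for $T$.

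*A random compatible set.* Start at the root. At a node $z$ with $M_z>0$, stop with probability $q_z/M_z$ and select uniformly one register located there. Otherwise continue to both children if $z$ is an OR node. If it is an AND node, continue to one child $z'$, chosen with probability proportional to $M_{z'}$. The selected registers satisfy condition 2.

Independently, each wide gate *permits* its major predecessors and a uniformly random set of $\lfloor d_w/8\rfloor$ other predecessors. It then takes one of three steps, each with probability $1/3$: it withdraws the first control, or it withdraws the second control, or it withdraws all of $A_w$ and permits the core. Major predecessors are always permitted. Any one item is permitted with probability at least $2^{-8}$, and so are any two items outside $A_w$ jointly.

Discard a selected register if it violates condition 1. Also discard it if it makes an item live that is not permitted, at a wide gate $w$ for which its location is at or below the root of $B_w$. The remaining registers satisfy condition 3. Indeed, at each wide gate either all live items are permitted, or there is just one live item, due to a register located higher up.

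*The estimate.* Fix $\rho$ and put $z=z(\rho)$. For a proper ancestor $y$ of $z$, let $y^*$ be its child towards $z$. The probability that $\rho$ is selected is

$$\frac1M\prod_{y\text{ labelled OR}}\frac{M_y-q_y}{M_{y^*}}.$$

Over all proper ancestors, the logarithms of these factors sum to $\log(M/M_z)-\Delta_\rho$, where $\Delta_\rho=\sum_y\log(M_y/(M_y-q_y))\ge0$. Moreover,

$$\sum_\rho\Delta_\rho=\sum_{y:\,M_y>q_y}(M_y-q_y)\log\frac{M_y}{M_y-q_y}\le2M.$$

Consider three independent events in the construction of the network.

* The node $z$ is a core or an AND node.
* If the lowest gate $w$ for which $z$ is at or below the root of $B_w$ is wide, then $\rho$ makes no member of $A_w$ live.
* The OR ancestors carry at least half of the sum $\log(M/M_z)-\Delta_\rho$.

They hold together with probability at least $\frac12\cdot\frac57\cdot\frac12>\frac18$. Suppose they do. Then $\rho$ survives the gate $w$ with probability at least $2^{-8}$. At a higher wide gate it can be discarded only if it enters through a predecessor that is not major. In that case it survives with probability at least $2^{-8}$, and the number of registers in the subtree grows by a factor of at least $2^{32}$. So it survives all higher gates with probability at least $(M_z/M)^{1/4}$. Using $M\le n$ and $M_z\le N_z/2$, we obtain

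$$\log(n\pi_\rho)\ge\tfrac14\log(2n/N_z)-\tfrac12\Delta_\rho-8.$$

Take the expectation of the bound in Lemma 2 over the construction, and apply (F2). □

**Theorem 7** *For every architecture $T$, $V_B(T)=\Omega(\Psi(T))$.*

**Proof.** Write $F(d,s)=d\min\{d,\log(2n/s)\}$. The term of $v$ in $\Psi$ is at most

$$d_v\min\{\log d_v,\log(2n/d_v)\}+F(d_v,s_v).\tag{4}$$

Narrow gates contribute $O(n)$ in total. For wide gates we treat the two summands separately.

*Single registers.* We multiply a stored value by $a$ by representing it in $a$ disjoint ways, as in the codes of (Fazeli et al., 2015). Choose a prime $p$ with $\sqrt{k_v}/4\le p\le\sqrt{k_v}/2$. The core of $v$ gets a register of size $p$ for each point $i$ of the plane $\mathbb F_p^2$. It uses $3p^2+p\le k_v$ private inputs:

* one for each nonvertical line, with weight $2\sum c_i$, summed over the points of the line;
* two for each point $i$, with weights $-2c_i$ and $-c_i^2$;
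* one for each value $a$, with weight $-a^2$.

To test $c_i=a$, switch on $a$ of the lines through $i$ and the first inputs of all their points other than $i$. These points are distinct. Also switch on the second input of $i$ and the input of $a$. The weighted sum is $2ac_i-c_i^2-a^2=-(c_i-a)^2$, so threshold 0 performs the test. There are $\Omega(d_v)$ registers, each with $\log\sigma_\rho=\Omega(\log d_v)$ and $N_{z(\rho)}=d_v$. Lemma 6 accounts for the first summand of (4).

*Double registers.* Fix any refinement. For $i\ge1$, let $S_i$ be the set of cores of the wide gates with $d_v\ge32i$. Match $S_i$ greedily from the bottom up, so that a subtree with $k$ members of $S_i$ contains $\lfloor k/2\rfloor$ pairs. Each pair is a register of size $2^i$.

The core of $v$ is used by at most $q=\lfloor d_v/32\rfloor$ registers. For each of them it has a private input, with weight $c_\rho$ in one core of the pair and $-c_\rho$ in the other. It also has private inputs with weights $\pm2^j$, $0\le j\le q$. With threshold 0 these perform the two comparisons. Comparisons of this kind are also used in (Maass, 1994).

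Call a node *$i$-branching* if both of its child subtrees meet $S_i$. A subtree with $k\ge1$ members of $S_i$ has $k-1$ such nodes, and hence at least half as many pairs. The function $\min\{i,\log(2n/N_z)\}$ is nonnegative, and its superlevel sets are disjoint unions of subtrees. So its sum over the locations of the pairs is at least half its sum over the $i$-branching nodes.

If both child subtrees of $z$ contain a core, take in each the largest fan-in of a gate with its core there, and let $\delta_z$ be the smaller of the two numbers. Then $z$ is $i$-branching for all $i\le\delta_z/32$. Summing over $i$ and applying Lemma 6 gives

$$V_B(T)=\Omega\Big(n+\sum_zF(\delta_z,N_z)\Big).\tag{5}$$

*Choice of the refinement.* Let one child of the root of $B_w$ be the predecessor of $w$ on its heavy path. Each wide candidate at $w$ corresponds to one of the other items, namely the core of $w$ or the top of an attached path. List these candidates as $v_1,v_2,\dots$, widest first, and make the items of $v_{2j-1}$ and $v_{2j}$ siblings. Complete $B_w$ arbitrarily.

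The team of the output path contributes $O(n)$ to $\sum_vF(d_v,s_v)$, since $s\log(2n/s)=O(n)$. To every other team $Q$ with a wide member we assign a number $N_Q$.

* Let $Q$ consist of the isolated gate $v_i$, $i\ge2$. Put $N_Q=N_z$, where $z$ joins the items of $v_{2j-1}$ and $v_{2j}$ for $j=\lfloor i/2\rfloor$. Then $\delta_z\ge d_{v_i}$, and each $z$ serves at most two teams.
* Let $Q$ belong to a path. Put $N_Q=N_z$, where $z$ is the root of $B_w$ for the top gate $w$. At each gate $w$ of the path, the value $\delta$ at the root of $B_w$ compares the delegate of $w$ with the widest delegate further down, provided both are wide. These values are therefore the fan-ins of all wide delegates except the champion.

By (5), $V_B(T)=\Omega(n+\sum_Q\sum_{v\in Q\text{ wide}}F(d_v,N_Q))$. It remains to replace $N_Q$ by the total fan-in $s_Q$ of the team.

At most $O(n/x)$ teams have $N_Q\ge x$. To see this, note that at most $2n/x$ gates have fan-in at least $x$. Also, the tops of heavy paths with between $2^j$ and $2^{j+1}-1$ input nodes below them have disjoint subtrees, so $O(n/x)$ tops have $N_z\ge x$. Each $N_Q$ is a sum of at most two terms of these kinds, and each term serves at most three teams.

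If $s_Q\ge N_Q^2/(2n)$, then $F(d_v,s_Q)\le2F(d_v,N_Q)$. Among the other teams, consider those with $2^{-j-1}<N_Q/(2n)\le2^{-j}$. There are $O(2^j)$ of them. Each has $s_Q<2n4^{-j}$ and contributes at most $s_Q\log(2n/s_Q)=O(n(j+1)4^{-j})$. The sum over $j\ge0$ is $O(n)$. This accounts for the second summand of (4). □

## 6 An Upper Bound for Binary Inputs

On binary vectors, the number of threshold dichotomies near a given labeling has a bound that does not depend on the number of vectors. The proof combines the sampling method of (Clarkson and Shor, 1989) with the volume argument that bounds the number of facets of a 0/1-polytope (see Fleiner et al., 2000).

**Lemma 8** *Let a finite sequence of labelled vectors in $\{0,1\}^d$ be given, and let $k\ge d+1$. At most $(16k)^{d+1}$ dichotomies induced by a threshold gate disagree with the labels in at most $k$ places.*

**Proof.** Put $D=d+1$. Replace each vector $x_i$ by $z_i=(x_i,-1)$ if its label is 0, and by $z_i=-(x_i,-1)$ otherwise. For each dichotomy to be counted, choose parameters $w\in\mathbb R^D$ with $w\cdot z_i>2$ at the places of disagreement and $w\cdot z_i<0$ elsewhere.

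Consider constraints $w\cdot z_i\le\beta_i$ with $\beta_i\in(1,2)$, together with the $2D$ constraints of a large box around the origin and all chosen parameters. Take the right-hand sides linearly independent over $\mathbb Q$. Since the normals are integral, hyperplanes with a common point then have independent normals. So each vertex of the arrangement lies on exactly $D$ hyperplanes and touches at most $2^D$ cells. Our dichotomies lie in distinct cells within the box, and each of these cells has a vertex that violates at most $k$ constraints.

Keep the box, and keep each other constraint independently with probability $\alpha=D/(2k)\le\frac12$. Each of the vertices just mentioned is a vertex of the resulting polytope with probability at least $\alpha^D(1-\alpha)^k\ge(D/4k)^D$.

At a vertex of this polytope, the $D$ normals and the origin span a lattice simplex in $[-1,1]^D$, of volume at least $1/D!$. These simplices lie in distinct normal cones, so their interiors are disjoint. Hence the polytope has at most $2^DD!$ vertices. The number of dichotomies is at most $2^D(4k/D)^D\,2^DD!\le(16k)^D$. □

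**Theorem 9** *For every architecture $T$, $V_B(T)=O(\Psi(T))$.*

**Proof.** Fix $m\ge2n$ binary points. We treat each heavy path after the paths attached to it, and record one dichotomy for every gate. For the output path we determine the output on all points. For any other path we postpone the champion. On every point we determine the input vector of the champion, and the output of the top gate for both possible outputs of the champion.

Consider a gate $w$ on the current path. The isolated candidates at $w$ other than $w$ have known input vectors, and we record their outputs. This determines the outputs of their paths. If $w$ itself is isolated, at most two of its predecessors remain unknown, and we record its outputs on the at most $4m$ possible vectors.

Let $y$ denote the predecessor of $w$ on the path. There are now two cases.

* **(a)** The delegate is $w$, and all its arguments except $y$ are known.
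* **(b)** The delegate is another gate $u$, whose input vectors are known. On each point, $w$ is a known function of $y$ and the output of $u$.

On the output path, all gates form one segment. On any other path, remove the gate whose delegate is the champion, which leaves at most two segments. It suffices to determine, for each segment and each point, the top output as a function of the value entering from below. The value entering the lowest segment is a known input bit.

We descend each segment and keep track of open points as in Theorem 4. A point stays open at $w$ if and only if the output of $w$ depends on $y$. Let $k_v$ be the number of points closed at the gate whose delegate is $v$. Within a team, $\sum_vk_v\le2m$.

In case (a), record the sign of the weight of $y$. Then record the outputs of $w$ on the open points for both values of $y$. They agree with the labeling $y$, or with $1-y$ if the weight is negative, except in $k_w$ places.

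In case (b), suppose that on some point $w$ depends on $y$ for both outputs of $u$. Since the weight of $y$ has a fixed sign, $w$ is then the same literal of $y$ for both outputs, and we ignore this point. On every other open point, at most one output of $u$ keeps the point open. Take that output as its label, or 0 if there is none. Record the outputs of $u$ on these points. They disagree with the labels in at most $k_u$ places.

These records allow the descent to continue, and in the end they determine the output of the network. We now count them. The dichotomy recorded for $v$ concerns at most $\min\{4m,2^{d_v}\}$ distinct vectors. By (F1) it takes $O(d_v\min\{d_v,\log(m/d_v)\})$ bits. For isolated gates this suffices, because $s_v=d_v$.

For the team of a path, with total fan-in $s$, record beforehand the integers $j_v=1+\lfloor k_vs/(2d_vm)\rfloor$. They satisfy $\sum_vj_vd_v\le2s$, so they take $O(s)$ bits together. Lemma 8 with $k=2j_vd_vm/s$ shows that the dichotomy of $v$ can also be given with $O(j_vd_v+d_v\log(d_vm/s))$ bits.

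Using the shorter description for each gate, we need $O(n\log(m/n)+\Psi)$ bits in all. The claim follows from (F3). □

**Corollary 10** *For every architecture, $V_B(T)=\Theta(\Psi(T))$. In particular, we have the following orders, where $K\ge2$.*

| Architecture | $V_R$ and $V_W$ | $V_B$ |
|---|---|---|
| Cascade of fan-in 2 | $n$ | $n$ |
| Complete binary tree | $n\log n$ | $n$ |
| $K$ equal cascades of fan-in 2 below an output gate | $n\log K$ | $n$ |
| Cascade of $K$ gates of fan-in $d\ge3$ | $n\log K$ | $n\log\min\{d,K\}$ |
| $K$ gates of fan-in $d$ below an output gate | $n\log K$ | $n\min\{d,\log K\}$ |

The entries follow by substitution into $\Phi$ and $\Psi$. On binary inputs, gates of fan-in $\log n$ thus give $\Theta(n\log n)$ when placed side by side, and $\Theta(n\log\log n)$ when placed in a cascade.

## 7 A Note on Linear Gates

A linear gate outputs its weighted sum minus its threshold. A hidden linear gate can be merged into its successor, and therefore linear gates do not increase the VC dimension of the class of all nonoverlapping threshold networks (Schmitt, 1999, Theorem 8). Merging changes the tree, so the conclusion need not hold for a single architecture.

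**Theorem 11** *If each hidden gate of $T$ may be a threshold gate or a linear gate, then the VC dimension on real inputs is $\Theta(C(T))$. This order is attained by one fixed choice of linear gates.*

**Proof.** There are fewer than $2^n$ choices of linear gates. After merging, each new fan-in is at most the sum of the fan-ins merged. The function $x\log(em/x)$ is increasing and subadditive on $[0,m]$. So (F1) describes the outputs of all gates with $O(n\log(m/n)+C(T))$ bits, and (F3) gives the upper bound.

For the lower bound, make the lower gate of every thin pair linear, and let $T'$ be the merged tree. Each thin pair becomes a fat gate, and the fat gates of $T$ keep their input nodes. If $T$ has $G$ gates, then by Lemma 1 the tree $T'$ has at least $G/4$ fat gates, and hence $G\log n\le4(R(T')+n)$. Consequently,

$$C(T)\le R(T)+2G\log n+O(n)=O(n+R(T')).$$

Theorem 3 applied to $T'$ completes the proof. □

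For the cascade of fan-in 2, making every second gate linear thus raises the VC dimension from $\Theta(n)$ to $\Theta(n\log n)$.

## 8 Conclusions

We have determined the VC dimension, and with it the optimal sample complexity, of individual nonoverlapping threshold networks up to constant factors. On real inputs, a superlinear dimension has two sources: many gates that each read several inputs, and freedom in the order of evaluation. Not knowing the wiring of a network on binary inputs costs as much as giving it real inputs. When the inputs are binary and the wiring is known, the integrality of the cube limits what gates along a path can store.

We have not tried to optimize the constants, and those of Section 5 are very large. The leading constants for a given sequence of trees remain open. Our lower bounds carry over to sigmoidal gates, which can imitate threshold gates on any finite set. The upper bounds rely on a gate being able to ignore a predecessor exactly, so the dependence on shape for sigmoidal networks remains open as well.
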